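\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Defect Likelihood Estimation by Deep Networks:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Image-based control charts rely on a neural network to estimate how likely a product is to be defective. The main theorem of Kang, Jiao, Geng and Nagarajan (2026) states that, from $N$ images of $d$ pixels, a network of suitable size estimates Lipschitz log-odds with mean squared error $\mathcal{O}(N^{-2/(2+d)}\log^{3/2}N)$. We give a short proof that yields the smaller bound $\mathcal{O}(N^{-2/(2+d)}\log N)$, for both fully connected and convolutional networks with unrestricted weights. A two-point identity and Jensen's inequality replace the empirical process theory, and the approximating network is built in full. The only external result is Warren's classical bound on sign patterns of polynomials. As a consequence, mislabeling a fraction $\delta$ of the images costs $\mathcal{O}(\delta^2)$ rather than $\mathcal{O}(\delta)$.
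\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The MODERN framework of Kang et al.\ (2026) monitors a production line through the defect probabilities that a deep network assigns to product images. Its main guarantee, their Theorem 1, says that the cross-entropy minimizer attains the minimax rate $N^{-2/(2+d)}$ up to a factor $\log^{3/2}N$ when the depth $\D$ and width $\W$ have a product of order $N^{d/(2d+4)}$.

Their proof uses symmetrization, contraction, Gaussian comparison, chaining, a covering bound, a pseudo-dimension bound and the approximation theorem of Shen et al.\ (2020). It arrives at the estimate
\[
\sqrt{(\D\W)^2\log(\D\W)/N}\;\log N+(\D\W)^{-4/d}.
\]
At the prescribed size, the first term has order $N^{-1/(2+d)}\log^{3/2}N$, so the stated exponent does not follow from this estimate. Our aim is a proof that reaches the stated rate with much less machinery.

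\subsection{Literature Review on Convergence Rates of Deep Networks}

Two lines of work bear on the theorem. The first concerns the statistical error. The closest result is that of Farrell et al.\ (2021), who treat the logistic loss with unrestricted weights through localized Rademacher complexities. At the above size their complexity term carries $\log^2N$: one logarithm comes from the pseudo-dimension (Bartlett et al.\ 2019), and another from converting it into covering numbers. Yara and Terada (2024) obtain Hellinger rates through bracketing entropy. For least squares with bounded weights, Ou and B\"olcskei (2024) and Nagler (2026) remove all logarithms. They use sup-norm entropy, which is infinite for the class studied here. Jiao et al.\ (2026) survey the localization, peeling and offset methods.

The second line concerns the approximation error. Building on the bit extraction of Bartlett et al.\ (1998), Yarotsky (2018) obtained the rate $\D^{-2/d}$ at fixed width, and Shen et al.\ (2020) obtained $(\D\W)^{-2/d}$. Nagler (2026) simplifies many components of these constructions and proves a sharper, more general result. The last two works flatten a grid into a sequence, bridge the jumps between its rows, and repair the error near cell boundaries by taking medians of shifted networks.

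\subsection{Results Overview and Contributions}

Our proof has three parts.

\emph{Statistical Contribution.} We multiply the square-root likelihood ratio at each training image by $1+h$ at an independent ghost image, where $h$ is the squared Hellinger distance. Averaging over a swap of the two images $u,v$ gives $1-h(u)h(v)\le1$. One use of Jensen's inequality then bounds the population error at the fast rate, with no chaining, contraction, localization or concentration inequality. Square-root likelihood ratios are classical (Barron and Cover 1991, Zhang 2006), as is the ghost sample (Vapnik and Chervonenkis 1971). Related exponential moment arguments appear in Catoni (2007), Liang et al.\ (2015) and Agarwal et al.\ (2020).

\emph{Counting Contribution.} We apply the layer-by-layer count of Bartlett et al.\ (1998, 2019) directly to rounded network outputs. The method is theirs. Using it in this way skips the pseudo-dimension and saves a logarithm.

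\emph{Approximation Contribution.} We make the target periodic and read it along one straight line, so there are no jumps to bridge. Since only an $L^2$ error is needed, dominated convergence takes care of the cell boundaries. We retain the one-bit coding of Lipschitz increments (Kolmogorov and Tikhomirov 1959), the storage of $w^2$ numbers at width $\mathcal{O}(w)$ followed by bit extraction (as in Shen et al.\ 2020), and the familiar replacement of threshold units by ReLU pairs (see, e.g., Park et al.\ 2021).

\subsection{Organization of the Paper}

Section \ref{sec:model} sets up the model, Section \ref{sec:asym} states the results, and Section \ref{sec:conc} concludes. Complete proofs are in the appendix.

\section{Model Descriptions}\label{sec:model}

\subsection{The Data and the Estimator}

Let $(X_i,Y_i)$, $1\le i\le N$, be i.i.d. The image $X_i$ has an arbitrary distribution $\nu$ on $[-B,B]^d$. Given $X_i$, the label $Y_i$ is Bernoulli with mean $\sigma(f^*(X_i))$, where $\sigma(s)=1/(1+e^{-s})$. We write $\|\cdot\|$ for the $L^2(\nu)$ norm and fix a positive constant $\B\ge\sup|f^*|$. The cross-entropy loss of a candidate log-odds function $f$ is
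\[
\Lh(f)=\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i),\qquad \ell(s,y)=\log(1+e^s)-ys .
\]
Given a class $\F$, the estimator is any measurable choice of $\widehat f\in\F$ with
\begin{equation}\label{eq:erm}
\Lh(\widehat f)\le\inf_{f\in\F}\Lh(f)+\eta ,
\end{equation}
where $\eta\ge0$ is a fixed tolerance. The fitted defect probability is $\sigma(\widehat f)$, so $\widehat f$ is the log-odds of the trained network.

\subsection{The Network Classes}\label{sec:classes}

Let $\NN_{\D,\W,\B}$ be the set of functions from $[-B,B]^d$ to $[-\B,\B]$ computed by fully connected ReLU networks with $\D$ hidden layers of $\W$ units and an affine output. The weights are unrestricted, and smaller networks are included by padding. We allow any class $\F$ such that, for a fixed integer $A\ge1$,
\begin{equation}\label{eq:class}
\NN_{\lfloor\D/A\rfloor,\lfloor\W/A\rfloor,\B}\subseteq\F\subseteq\NN_{A\D,A\W,\B},
\qquad \D\ge9A,\quad \W\ge8(d+2)A .
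\end{equation}
The estimator defined in the proof of Kang et al.\ is the case $A=1$, $\eta=0$.

Condition \eqref{eq:class} also covers convolutional networks (CNNs). A \emph{CNN of size $(\D,\W)$} has at most $\D$ hidden layers and a fully connected scalar output bounded by $\B$. Each layer concatenates at most $\W$ feature maps of at most $d$ pixels. A map comes from the previous layer by a convolution or a fully connected map, with or without ReLU, or by average or max pooling. The layers may be grouped into consecutive modules, with a residual connection adding the input of a module to its last convolution. Call a CNN \emph{plain} if all its hidden layers use $3\times3$ kernels, stride one, same padding and ReLU. Lemma \ref{lem:cnn} verifies \eqref{eq:class} for every class of CNNs of size $(\D,\W)$ that contains the plain ones.

\section{Asymptotic Properties}\label{sec:asym}

\subsection{Theoretical Results in Estimation}

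The first result bounds the error at every sample size, for any division of the network size between depth and width.

\begin{theorem}\label{thm:main}
Suppose that $f^*$ is $\Lambda$-Lipschitz in the maximum norm and that \eqref{eq:erm} and \eqref{eq:class} hold. Then, for $N\ge2$,
\begin{equation}\label{eq:main}
\E\|\widehat f-f^*\|^2\le C\left\{\frac{(\D\W)^2\log(N\D\W)}{N}+(\D\W)^{-4/d}+\eta\right\},
\end{equation}
where $C$ depends only on $d,B,\B,\Lambda$ and $A$. In particular, if $\D\W\asymp N^{d/(2d+4)}$ and $\eta=\mathcal{O}(N^{-2/(2+d)})$, then
\begin{equation}\label{eq:rate}
\E\|\widehat f-f^*\|^2=\mathcal{O}\big(N^{-2/(2+d)}\log N\big).
\end{equation}
\end{theorem}

\noindent\textbf{Theoretical implications.} The bound \eqref{eq:rate} implies Theorem 1 of Kang et al.\ and improves it by a factor $\sqrt{\log N}$. Two conventions of their proof are explicit here, and neither can be dropped. First, their condition $\D\W=\mathcal{O}(N^{d/(2d+4)})$ means exact order, because networks of bounded size are not consistent for all Lipschitz targets. Second, the network must exceed a minimal size. A network of width one, for example, sees only one linear projection of the image. The approximation theorem they invoke requires $\D\ge2d+26$ and $\W\ge3^{d+3}$, which is more than \eqref{eq:class} asks when $A=1$.

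\subsection{Theoretical Results under Mislabeling}

The same theorem sharpens the term $\mathcal{O}(\delta)$ in their Theorem 3.

\begin{corollary}\label{cor:noise}
Under the conditions for \eqref{eq:rate}, suppose that each training label is flipped independently with probability $\delta$ before $\widehat f$ is computed. Then
\[
\E\|\widehat f-f^*\|^2=\mathcal{O}\big(N^{-2/(2+d)}\log N+\delta^2\big).
\]
\end{corollary}

\noindent\textbf{Practical implications.} The guarantee \eqref{eq:rate} survives a mislabeling rate of order $N^{-1/(2+d)}\sqrt{\log N}$. This is roughly the square root of the tolerance given by Kang et al.

\section{Concluding Remarks and Possible Generalizations}\label{sec:conc}

The rate for defect likelihood estimation follows from one likelihood identity, one count and one explicit network. Lemma \ref{lem:oracle} applies to any bounded function class, so another architecture requires only its own count and approximation bound. Like the original theorem, ours concerns loss minimizers over a growing class. It does not assert that stochastic gradient descent achieves a small $\eta$.

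\section*{References}
{\small\begin{flushleft}\setlength{\parskip}{3pt}
Agarwal, A., S. Kakade, A. Krishnamurthy, W. Sun. 2020. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{Advances in Neural Information Processing Systems} 33.

Anthony, M., P. L. Bartlett. 1999. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

Barron, A. R., T. M. Cover. 1991. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.

Bartlett, P. L., N. Harvey, C. Liaw, A. Mehrabian. 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.

Bartlett, P. L., V. Maiorov, R. Meir. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10.

Catoni, O. 2007. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes--Monograph Series 56.

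Farrell, M. H., T. Liang, S. Misra. 2021. Deep neural networks for estimation and inference. \emph{Econometrica} 89. arXiv:1809.09953.

Jiao, Y., P. Wu, J. Z. Yang, P. Zhang. 2026. Error analysis of deep learning. arXiv:2611.23321.

Kang, Y., Y. Jiao, X. Geng, M. Nagarajan. 2026. Deep vision in smart manufacturing: MODERN framework for intelligent quality monitoring and diagnosis. arXiv:2608.13937.

Kolmogorov, A. N., V. M. Tikhomirov. 1959. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.

Liang, T., A. Rakhlin, K. Sridharan. 2015. Learning with square loss: Localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

Nagler, T. 2026. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Oono, K., T. Suzuki. 2019. Approximation and non-parametric estimation of ResNet-type convolutional neural networks. \emph{International Conference on Machine Learning}.

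Ou, W., H. B\"olcskei. 2024. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Park, S., J. Lee, C. Yun, J. Shin. 2021. Provable memorization via deep neural networks using sub-linear parameters. \emph{Conference on Learning Theory}.

Shen, Z., H. Yang, S. Zhang. 2020. Deep network approximation characterized by number of neurons. \emph{Commun. Comput. Phys.} 28. arXiv:1906.05497.

Vapnik, V. N., A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16.

Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.

Yara, A., Y. Terada. 2024. Nonparametric logistic regression with deep learning. arXiv:2401.12482.

Yarotsky, D. 2018. Optimal approximation of continuous functions by very deep ReLU networks. \emph{Conference on Learning Theory}. arXiv:1802.03620.

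Zhang, T. 2006. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.
\end{flushleft}}

\appendix
\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:noise}}

Put $H(s)=\mathbf{1}\{s\ge0\}$ and $\kappa=\sigma'(\B)$, so that $\kappa\le\sigma'\le1/4$ on $[-\B,\B]$. For $|f|\le\B$, define the rounded function $[f]=(\B/N)\lfloor Nf/\B\rfloor$. It takes values in $[-\B,\B]$ and is within $\B/N$ of $f$. Let
\[
\Pi(\F)=\max_{x_1,\dots,x_{2N}}\#\big\{\big([f](x_1),\dots,[f](x_{2N})\big):f\in\F\big\}.
\]

\subsection{The Statistical Error}

\begin{lemma}\label{lem:oracle}
If the functions in $\F$ are bounded by $\B$ and $\widehat f$ satisfies \eqref{eq:erm}, then
\[
\E\|\widehat f-f^*\|^2\le\frac1{\kappa^2}\left\{\inf_{f\in\F}\|f-f^*\|^2+\frac{16\log\Pi(\F)+8\B}{N}+8\eta\right\}+\frac{2\B^2}{N^2}.
\]
\end{lemma}

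\begin{proof}
For $|g|\le\B$, define the square-root likelihood ratio and the squared Hellinger distance by
\[
r_g(x,y)=e^{\{\ell(f^*(x),y)-\ell(g(x),y)\}/2},\qquad h_g(x)=1-\E[r_g(X,Y)\mid X=x].
\]
With $p=\sigma(f^*(x))$ and $q=\sigma(g(x))$,
\[
1\ge h_g(x)=\tfrac12\big(\sqrt p-\sqrt q\big)^2+\tfrac12\big(\sqrt{1-p}-\sqrt{1-q}\big)^2\ge\tfrac14(p-q)^2 .
\]
Since $\log(1+h)\ge h/2$ on $[0,1]$, it follows that
\begin{equation}\label{eq:hell}
\log(1+h_g)\ge\kappa^2(g-f^*)^2/8 .
\end{equation}

Generate the data as follows. Draw $2N$ independent points $U_i,V_i$ from $\nu$. Let independent fair coins decide whether $(X_i,X_i')$ is $(U_i,V_i)$ or $(V_i,U_i)$, and then draw $Y_i$ given $X_i$. The training sample has the required law, and the $X_i'$ form an independent sample from $\nu$. Set
\[
M_g=\prod_{i=1}^N r_g(X_i,Y_i)\,\big(1+h_g(X_i')\big).
\]
Condition on the $2N$ points $U_i,V_i$. For fixed $g$ the factors are independent, and the $i$-th has mean
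\[
\tfrac12\big(1-h_g(U_i)\big)\big(1+h_g(V_i)\big)+\tfrac12\big(1-h_g(V_i)\big)\big(1+h_g(U_i)\big)=1-h_g(U_i)h_g(V_i)\le1 .
\]
Moreover, $M_g$ depends on $g$ only through its values at these points. Thus, for $\widehat g=[\widehat f\,]$, the variable $M_{\widehat g}$ is bounded by a sum of at most $\Pi(\F)$ nonnegative variables, each of conditional mean at most one. Hence $\E M_{\widehat g}\le\Pi(\F)$, and Jensen's inequality gives $\E\log M_{\widehat g}\le\log\Pi(\F)$. By \eqref{eq:hell} and the independence of $\widehat g$ from the $X_i'$,
\begin{equation}\label{eq:jensen}
\frac{\kappa^2}8\,\E\|\widehat g-f^*\|^2\le\frac{\log\Pi(\F)}N+\frac12\,\E\big[\Lh(\widehat g)-\Lh(f^*)\big].
\end{equation}

Fix $f\in\F$. As $\ell$ is 1-Lipschitz in $s$, we have $\Lh(\widehat g)\le\Lh(f)+\B/N+\eta$. The function $s\mapsto\E[\ell(s,Y)\mid X=x]$ has derivative zero at $f^*(x)$ and second derivative at most $1/4$, so $\E[\Lh(f)-\Lh(f^*)]\le\|f-f^*\|^2/8$. Insert both bounds in \eqref{eq:jensen} and use $\|\widehat f-f^*\|^2\le2\|\widehat g-f^*\|^2+2\B^2/N^2$.
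\end{proof}

To bound $\Pi$ we use the following form of Warren's (1968) theorem; see Anthony and Bartlett (1999, Theorem 8.3). \emph{If $q_1,\dots,q_n$ are real polynomials of degree at most $k$ in $P\le n$ variables, with $k\ge1$, then $(H(q_1(\theta)),\dots,H(q_n(\theta)))$ takes at most $2(2enk/P)^P$ values as $\theta$ ranges over $\mathbb{R}^P$.} Listing each polynomial $P$ times gives the bound $(11nk)^P$ for every $n\ge1$.

\begin{lemma}\label{lem:count}
$\log\Pi(\NN_{\D,\W,\B})\le2(d+3)(\D\W)^2\log(88N^2\D\W)$.
\end{lemma}

\begin{proof}
The network $f_\theta$ has $P\le(d+3)\D\W^2$ parameters. Fix $2N$ inputs and reveal, one layer at a time, which units are active at which inputs. Once the patterns before layer $k$ are fixed, the $2N\W$ pre-activations of layer $k$ are fixed polynomials in $\theta$ of degree at most $k$. Once all $\D$ patterns are fixed, the rounded outputs are determined by applying $H$ to the $4N^2$ polynomials
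\[
f_\theta(x_i)-j\B/N,\qquad 1\le i\le2N,\quad -N<j\le N,
\]
of degree at most $\D+1$. Each of these $\D+1\le2\D$ stages has at most $(88N^2\D\W)^P$ outcomes given the earlier ones. Multiplying the counts proves the lemma.
\end{proof}

\subsection{The Approximation Error}

In an \emph{extended network}, each hidden unit applies $\relu$, $H$ or the identity to an affine function of the previous layer. Identity units carry values forward.

\begin{lemma}\label{lem:step}
For integers $w,m\ge1$, any step function $c_0+\sum_{k=1}^{w^2m}c_kH(t-t_k)$ is computed, together with $t$, by an extended network of width $4w$ and depth $3m$.
\end{lemma}

\begin{proof}
Order the $t_k$ increasingly and first let $m=1$. Put $\alpha_j=H(t-t_{jw})$ for $1\le j<w$, and $a=\sum_j\alpha_j$. Since $\alpha_j=\mathbf{1}\{a\ge j\}$, every function of $a$ is an affine function of the $\alpha_j$. We have $t_k\le t$ for $k\le aw$ and $t_k>t$ for $k>(a+1)w$, so
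\[
\sum_{k=1}^{w^2}c_kH(t-t_k)=\sum_{k=1}^{aw}c_k+\sum_{j=1}^wc_{aw+j}\,\beta_j,\qquad\beta_j=H(t-t_{aw+j}).
\]
The first layer computes the $\alpha_j$, and the second the $\beta_j$. The third computes the $w$ products by
\[
c\beta=\relu\big(c+R(2\beta-1)\big)-R\beta\qquad\big(\beta\in\{0,1\},\ |c|\le R=\max_k|c_k|\big).
\]
Carrying the $\alpha_j$, the $\beta_j$, $t$ and a running sum, we use at most $3w+1$ units per layer. For general $m$, process $m$ groups of $w^2$ jumps in succession.
\end{proof}

\begin{lemma}\label{lem:approx}
If $f:[-B,B]^d\to[-\B,\B]$ is $\Lambda$-Lipschitz in the maximum norm, then for all integers $w,m\ge1$,
\[
\inf\big\{\|g-f\|:g\in\NN_{9m,\,8(d+2)w,\,\B}\big\}\le40B\Lambda\,(wm)^{-2/d}.
\]
\end{lemma}

\begin{proof}
Rescale the cube to $[0,1/2]^d$. The Lipschitz constant becomes $L=4B\Lambda$, which we may assume positive. Extend $f$ to $\mathbb{R}^d$ by replacing each coordinate with its distance to the nearest integer. The extension is $L$-Lipschitz and 1-periodic in each coordinate. Let $K=\lfloor(wm)^{2/d}\rfloor$.

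\emph{Reduction to one variable.} Define
\[
v(t)=f\Big(\frac tK,\frac t{K^2},\dots,\frac t{K^d}\Big),\qquad
t(x)=Kx_1+\sum_{i=2}^dK^{i-1}\lfloor Kx_i\rfloor .
\]
The function $v$ is $(L/K)$-Lipschitz. The first $i$ terms of $t(x)$ have a sum in $[0,K^i)$, and the later terms are multiples of $K^i$. Hence the fractional part of $t(x)/K^i$ lies in the same interval $[j/K,(j+1)/K)$ as $x_i$. By periodicity, $|v(t(x))-f(x)|\le L/K$.

The function $\Phi(t)=\{t+Kv(t)/L\}/2$ is nondecreasing and 1-Lipschitz. So the integers $u_j=\lfloor\Phi(j)\rfloor$ have increments $b_j=u_j-u_{j-1}\in\{0,1\}$, and $0\le\Phi(t)-u_{\lfloor t\rfloor}\le2$. Therefore
\begin{equation}\label{eq:g}
g(x)=\frac LK\big(2u_{\lfloor t(x)\rfloor}-t(x)\big)\qquad\text{satisfies}\qquad|g-f|\le\frac{5L}K\le40B\Lambda(wm)^{-2/d}.
\end{equation}

\emph{An extended network for $g$.} We use three stages.
\begin{enumerate}
\item Compute $t=t(x)\in[0,w^2m^2)$. Floors occur only when $d\ge2$, and then each has at most $K\le wm$ jumps. So $d-1$ parallel uses of Lemma \ref{lem:step}, with $x_1$ carried along, suffice.
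\item Compute $\tau=m\lfloor t/m\rfloor$, $u_\tau$ and $z_1=\sum_{s=1}^m2^{-s}b_{\tau+s}$. These are step functions of $t$ with at most $w^2m$ jumps, so three parallel uses of Lemma \ref{lem:step} suffice.
\item For $s=1,\dots,m$, read off $b_{\tau+s}=H(z_s-\frac12)$, set $z_{s+1}=2z_s-b_{\tau+s}$, and accumulate
\[
u_{\lfloor t\rfloor}=u_\tau+\sum_{s=1}^m\relu\big(b_{\tau+s}+H(t-\tau-s)-1\big).
\]
Each $s$ takes two layers of width at most six, including $t$, $\tau$, $z_s$ and the running sum.
\end{enumerate}
A last layer forms $\bar g=\relu(g+\B)-\relu(g-\B)-\B$. This clips $g$ to $[-\B,\B]$ and does not increase the error in \eqref{eq:g}. The depth is at most $8m+1\le9m$, and the width is at most $4(d+2)w$.

\emph{Return to ReLU units.} Replace each identity unit by $\relu(s)-\relu(-s)$ and each $H$ by $\relu(ns+1)-\relu(ns)$. The width at most doubles and the clipping layer remains, so the result $g_n$ lies in $\NN_{9m,8(d+2)w,\B}$. For every fixed $s$, including $s=0$, the replacement equals $H(s)$ for all large $n$. By induction over the layers, for every $x$ we have $g_n(x)=\bar g(x)$ for all large $n$. Dominated convergence gives $\|g_n-f\|\to\|\bar g-f\|$.
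\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}.}
By the second inclusion in \eqref{eq:class} and Lemma \ref{lem:count}, $\log\Pi(\F)=\mathcal{O}\big((\D\W)^2\log(N\D\W)\big)$. Take
\[
m=\Big\lfloor\frac{\D}{9A}\Big\rfloor,\qquad w=\Big\lfloor\frac{\W}{8(d+2)A}\Big\rfloor,\qquad\text{so that}\qquad wm\ge\frac{\D\W}{288(d+2)A^2}.
\]
By the first inclusion and Lemma \ref{lem:approx}, $\inf_{f\in\F}\|f-f^*\|^2=\mathcal{O}\big((\D\W)^{-4/d}\big)$. Lemma \ref{lem:oracle} now gives \eqref{eq:main}. If $\D\W\asymp N^{d/(2d+4)}$, then $(\D\W)^2/N$ and $(\D\W)^{-4/d}$ both have order $N^{-2/(2+d)}$, which gives \eqref{eq:rate}. \qed

\subsubsection*{Proof of Corollary \ref{cor:noise}.}
Flipping turns $p=\sigma(s)$ into $q=\delta+(1-2\delta)p$. Put $T(s)=\sigma^{-1}(q)$. Since $|q-\frac12|\le|p-\frac12|$,
\[
|T(s)|\le|s|,\qquad|T'(s)|=|1-2\delta|\,\frac{p(1-p)}{q(1-q)}\le1 .
\]
The noisy log-odds $T\circ f^*$ is thus $\Lambda$-Lipschitz and bounded by $\B$, and Theorem \ref{thm:main} applies to it with the same constant. Also $|q-p|\le\delta$ gives $|T\circ f^*-f^*|\le\delta/\kappa$. The triangle inequality finishes the proof. \qed

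\subsection{Convolutional Networks}

It remains to check the claim of Section \ref{sec:classes}. Transferring rates by simulating one architecture with another is standard (see, e.g., Oono and Suzuki 2019).

\begin{lemma}\label{lem:cnn}
There is an integer $A$, depending only on $d$, with the following property. If $\D\ge9A$ and $\W\ge8(d+2)A$, then every class of CNNs of size $(\D,\W)$ that contains the plain ones satisfies \eqref{eq:class}.
\end{lemma}

\begin{proof}
The current layer and the saved module input hold at most $2d\W$ numbers. Each number needed at the next layer is an affine function of these, the ReLU of such a function, or a maximum of at most $d$ of them. By $s=\relu(s)-\relu(-s)$ and $\max(s,s')=s+\relu(s'-s)$, each is computed by a ReLU network whose depth and width depend only on $d$. Running these in parallel gives the second inclusion for a large enough $A\ge2d$.

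For the first inclusion, let the first layer of a plain CNN make $d$ copies of the image, adding $B$ to each pixel so that ReLU has no effect. A $3\times3$ kernel can shift a copy by one pixel or leave it in place. After at most $d-1$ more layers, the top left corner of copy $i$ holds $x_i+B$. From there on, kernels supported at their centers act at that corner as arbitrary fully connected layers, and the output reads that corner. Any member of $\NN_{\lfloor\D/A\rfloor,\lfloor\W/A\rfloor,\B}$ is thus computed with at most $d+\lfloor\D/A\rfloor\le\D$ layers of at most $\W$ filters.
\end{proof}

\end{document}
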